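# The $3^N$ Barrier for Maximum Monomial Agreement: Conditional Lower Bounds for Exact and Approximate Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *maximum monomial agreement* (MMA) problem asks for a conjunction over $N$ binary features that maximizes the imbalance between the positive and negative observations it covers. The branch-and-bound method of Eckstein and Goldberg solves it with $O(3^N)$ search nodes. We give a reduction showing that, under a satisfiability hypothesis, no algorithm can lower the base 3. The reduction encodes any integer polynomial in $n$ Boolean variables, of degree and coefficient length at most $n^{1-\Omega(1)}$, as a dataset with only $N=(\log_3 2+o(1))n$ features. Consequently, an exact $O(c^N)$ algorithm with $c<3$ would beat exhaustive search exponentially for Max-SAT with $2^{n^{0.99}}$ clauses of any width. Now suppose that, for every $\gamma>0$, satisfiability of branching programs of length $n^{1+\gamma}$ and width $2^{n^\gamma}$ admits no exponential saving. Then no such algorithm even approximates MMA within $2^{N^{1-\alpha}}$, for any $\alpha>0$, whereas every ratio $2^{\delta N}$ is attainable with a base below 3. The hard datasets have unit weights and up to $2^N$ distinct observations.

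## 1 Problem Statement and Introduction

An instance of *maximum monomial agreement* (MMA) has $M$ observations $A_1,\dots,A_M\in\{0,1\}^N$, nonnegative weights $w(i)$, and a partition of the indices into classes $\Omega^+$ and $\Omega^-$. Disjoint sets $J,C\subseteq\{1,\dots,N\}$ specify the monomial $\prod_{j\in J}x_j\prod_{j\in C}(1-x_j)$, which equals 1 on a subcube of $\{0,1\}^N$. If $\mathrm{Cover}(J,C)$ indexes the observations in that subcube, the task is to compute

$$\mathrm{opt}=\max_{J,C}\left|w(\mathrm{Cover}(J,C)\cap\Omega^+)-w(\mathrm{Cover}(J,C)\cap\Omega^-)\right|.$$

We call an instance *simple* if its observations are distinct and all weights are 1. A *$\rho$-approximation* is a number between $\mathrm{opt}/\rho$ and $\mathrm{opt}$.

MMA is the subproblem solved at each iteration when monomials are combined by boosting. Eckstein and Goldberg [8] strengthened the branch-and-bound method of Goldberg and Shan [10] with a bound based on inseparable observations and with data-dependent branching. These changes help greatly in experiments, but the worst-case guarantee remains proportional to $3^N$, the number of monomials. A simple instance has at most $2^N$ observations, so this guarantee is far above the input size. We ask whether any algorithm can lower the base 3. Since boosting can use suboptimal monomials, we also ask whether approximation helps.

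The problem is $\mathcal{NP}$-hard [15], and Feldman [9] determined the polynomial-time approximability of a related objective. Neither result identifies the base of the exponential. The closest running-time bounds are those of Backurs, Dikkala and Tzamos [2] for maximum-weight rectangles and of Vassilevska Williams and Xu [21] for maximum subarrays. They are conditional on clique hypotheses and concern fixed dimension, while MMA has side length two and growing dimension. A reduction that spends one feature on each Boolean variable can account for a base of at most 2. To reach 3, it must use all three states of a feature: uncomplemented, complemented and absent. The obstacle is that the signed coverage in the third state is always the sum of those in the first two.

Our main construction overcomes this obstacle. Write $\|g\|_1$ for the sum of the absolute values of the coefficients of a polynomial $g$. For fixed $0<\beta<1$, call a multilinear integer polynomial in $n$ variables *$\beta$-low* if its degree and $\log_2\|g\|_1$ are at most $n^{1-\beta}$. Theorem 2.8 turns any such $g$ into a simple instance with $(\log_3 2+o(1))n$ features. After rescaling, its optimum is within $1/4$ of $\max_{x\in\{0,1\}^n}|g(x)|$.

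It follows that an exact $O(c^N)$ algorithm, $2<c<3$, would maximize all $\beta$-low polynomials in time $2^{(\log_3c+o(1))n}$ (Theorem 3.2). For comparison, Max-3-SAT is a special case of degree three, and it was only recently solved in time $O(2^{0.99n})$ [5]. For approximation, our conclusion is most easily stated under the following assumption. It says that exhaustive search is necessary for verifiers with slightly superlinear time and small memory.

> **Hypothesis (BP).** For all $\gamma,\varepsilon>0$, no $O(2^{(1-\varepsilon)n})$ algorithm decides the satisfiability of $n$-variable branching programs of length $n^{1+\gamma}$ and width $2^{n^\gamma}$.

Under (BP), no $O(c^N)$ algorithm with $c<3$ achieves the ratio $2^{N^{1-\alpha}}$ for any $\alpha>0$. The ratio $2^{\delta N}$ is achievable for every $\delta>0$, so the exponent of $N$ is best possible (Corollary 3.5). Theorem 3.6 gives a conditional bound for exact solution when $M\le2^{\mu N}$.

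Hypothesis (BP) is unproved, and only Corollary 3.5 assumes it. The other hardness results are stated as unconditional reductions. We use neither the exponential time hypothesis nor its strong form [12]. Recent work [17] abandons the former for an assumption with polynomial slack, and (BP) likewise allows polynomial slack in the program length.

The construction uses the high-rate line codes studied by Guo, Kopparty and Sudan [11], a self-correction argument in the style of Rubinfeld and Sudan [18], and disjoint recovery sets as in batch codes [13]. Its error reduction is modeled on Sherstov's robust polynomials [20]. Here that technique must be carried out without using any variable twice in a term, and with only $o(n)$ additional variables.

## 2 Encoding polynomials as datasets

For $s:\{0,1\}^N\to\mathbb R$ and a subcube $Q$, let $s(Q)=\sum_{x\in Q}s(x)$, and put $\mathrm{disc}(s)=\max_Q|s(Q)|$. A simple instance is the same thing as a function $s$ with values in $\{0,\pm1\}$, and its optimum is $\mathrm{disc}(s)$. Throughout, $\omega=e^{2\pi i/3}$ and $\Gamma=\{1,\omega,\omega^2\}$. For a set $U$ of indices, $z^U$ means $\prod_{p\in U}z_p$.

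### 2.1 Subcube sums and unit weights

Index the subcubes by $y\in\mathbb F_3^N$, letting $Q(y)$ consist of the $x\in\{0,1\}^N$ with $x_j=y_j$ whenever $y_j\ne2$. For a complex polynomial $P$ in $N$ variables, define

$$\widetilde P(y)=\omega^{y_1+\dots+y_N}P(\omega^{y_1},\dots,\omega^{y_N}).$$

**Lemma 2.1.** *If $P$ is multilinear, then $\sum_{x\in Q(y)}\widetilde P(x)=(-1)^{\dim Q(y)}\widetilde P(y)$ for every $y\in\mathbb F_3^N$.*

*Proof.* By linearity we may take $P=z^U$. Then $\widetilde P(y)=\omega^{v\cdot y}$ for some $v\in\{1,2\}^N$, and the sum factors over the coordinates. A fixed coordinate contributes $\omega^{v_jy_j}$. A free coordinate contributes $1+\omega^{v_j}=-\omega^{2v_j}$. □

MMA can therefore search over all of $\Gamma^N$, provided that the objective is multilinear. Sections 2.2 and 2.3 remove this proviso. First we show that weights are unnecessary.

Call $\chi:\{0,1\}^N\to\{0,\pm1\}$ *flat* if $\mathrm{disc}(\chi)\le1$. Let $\sigma(u)=(2/\sqrt3)\operatorname{Im}\omega^u$, which takes the values $0,1,-1$ on $\mathbb F_3$. By Lemma 2.1, the function $x\mapsto\sigma(v\cdot x+e)$ is flat for all $v\in\{1,2\}^N$ and $e\in\mathbb F_3$. We also have

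$$\operatorname{Re}\omega^u=\tfrac12\big(\sigma(u+1)-\sigma(u-1)\big).\tag{1}$$

The next proof uses the linear resilient functions of Chor *et al.* [6].

**Lemma 2.2.** *Let $s=\sum_{i=1}^Rc_i\chi_i$, where $R\ge2$, the $c_i$ are rationals with $|c_i|\le R$, and each $\chi_i$ is a flat function on $\{0,1\}^N$ given by a list of at most $Z$ nonzero values. One can construct an integer $\Lambda>0$ and a simple instance, with $N+O(\log R)$ features and at most $R^{O(1)}Z$ observations, such that*

$$|\mathrm{opt}/\Lambda-\mathrm{disc}(s)|\le1/8.$$

*The time required is $Z$ times a polynomial in $R$, $N$ and the encoding length of the $c_i$.*

*Proof.* Round each $16Rc_i$ to a nearest integer $c_i'$, and let $s'=\sum_i c_i'\chi_i$. Then $|\mathrm{disc}(s')-16R\,\mathrm{disc}(s)|\le R/2$. By repeating terms, changing signs and adding zero functions, write $s'=\sum_{a\in\mathbb F_2^\ell}\chi'_a$ with every $\chi_a'$ flat and $1\le\ell=O(\log R)$.

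Choose an $\ell\times5\ell$ binary matrix $H$ in which every nontrivial combination of rows has Hamming weight greater than $\ell$. The rows can be chosen greedily, because at most $2^\ell\sum_{j\le\ell}\binom{5\ell}{j}\le2^{4.61\ell}<2^{5\ell}$ vectors lie within distance $\ell$ of the span of the earlier rows. The instance is

$$s''(x,\xi)=\chi'_{H\xi}(x),\qquad x\in\{0,1\}^N,\quad\xi\in\{0,1\}^{5\ell}.$$

Consider a subcube $Q\times Q'$, where $Q'$ fixes $j$ coordinates of $\xi$. If $j\le\ell$, the columns of $H$ at the free coordinates have rank $\ell$. Thus $H\xi$ takes every value equally often on $Q'$, and $s''(Q\times Q')=2^{4\ell-j}s'(Q)$. If $j>\ell$, flatness gives $|s''(Q\times Q')|\le|Q'|<2^{4\ell}$. Hence

$$\mathrm{disc}(s')\le2^{-4\ell}\mathrm{opt}\le\mathrm{disc}(s')+1,$$

and $\Lambda=16R\cdot2^{4\ell}$ has the required property. □

### 2.2 The line code

Fix $h\ge2$, let $q$ be a power of 3, and let $X$ be a disjoint union of copies of $\mathbb F_q^h$. A *line* is an affine line in one of the copies. A vector $z\in\Gamma^X$ *violates* a line $L$ if $z^L\ne1$, and it is a *codeword* if it violates no line. The codewords form a vector space over $\mathbb F_3$, written multiplicatively.

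The next two lemmas are known in substance; see [11, Theorem 1.3] and [18]. We prove them in the form we need.

**Lemma 2.3.** *For fixed $h$ and $q=3^e\to\infty$, the codewords on one copy of $\mathbb F_q^h$ form a space of dimension $(1-o(1))q^h$.*

*Proof.* Extending the field does not change the rank of a linear system. It therefore suffices to find $(1-o(1))q^h$ linearly independent functions $\mathbb F_q^h\to\mathbb F_q$ that sum to zero on every line.

The functions $p\mapsto\prod_ip_i^{d_i}$, with $0\le d_i<q$, are linearly independent. Fix an integer $\lambda$ with $3^\lambda\ge h$. Retain those functions for which there are $\lambda$ consecutive base-3 positions where every $d_i$ has digit zero. This discards a fraction of at most $(1-3^{-h\lambda})^{\lfloor e/\lambda\rfloor}=o(1)$.

Restrict a retained function to a line $\{p+au:a\in\mathbb F_q\}$. By Lucas' theorem, its expansion involves only powers $a^{k_1+\dots+k_h}$ in which each digit of $k_i$ is at most the corresponding digit of $d_i$. Such a power sums to zero over $\mathbb F_q$ unless its exponent is a positive multiple of $q-1$.

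Multiplication by 3 modulo $q-1$ rotates the $e$ digits. Rotate all the $k_i$ together until their $\lambda$ common zeros are in the leading positions. The rotated numbers have sum at most $h(q/3^\lambda-1)<q-1$. Thus $\sum_i k_i$ is divisible by $q-1$ only when every $k_i$ is zero, and the sum over the line vanishes. □

Put $\tau=2^{-11}/q$. Call $z\in\Gamma^X$ *consistent* if, in each copy, it violates at most a fraction $\tau$ of the lines.

**Lemma 2.4.** *If $z$ is consistent, then for every $p\in X$ there is a value $\zeta_p=\zeta_p(z)\in\Gamma$ such that $z^{L\setminus\{p\}}=\zeta_p$ for all but a fraction $2^{-9}$ of the lines $L$ through $p$. If $z$ is a codeword, then $\zeta_p=z_p^{-1}$.*

*Proof.* Choose independent uniform nonzero directions $u,u'$. For $a\ne0$, the point $p+au$ is uniform among the other points of the copy containing $p$. The line through it in direction $u'$ is therefore violated with probability at most $2\tau$. The same holds with $u$ and $u'$ exchanged. With probability at least $1-4q\tau=1-2^{-9}$, none of these $2(q-1)$ lines is violated, and then

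$$\prod_{a\ne0}z_{p+au}=\prod_{a,a'\ne0}z_{p+au+a'u'}^{-1}=\prod_{a'\ne0}z_{p+a'u'}.$$

So two independent samples of $z^{L\setminus\{p\}}$ agree with probability at least $1-2^{-9}$. The most likely value has at least that probability. The assertion about codewords is immediate. □

### 2.3 Making a polynomial multilinear

The sets $L\setminus\{p\}$, for lines $L$ through $p$, are pairwise disjoint. They supply many noisy copies of $\zeta_p$ that can be multiplied without losing multilinearity. The following polynomials remove the noise.

**Lemma 2.5.** *For each $j\ge0$ there is a rational multilinear polynomial $W_j(Y_1,\dots,Y_{3j+1})$, with $\|W_j\|_1<2^{j+1}$, that equals $\zeta$ whenever $\zeta\in\Gamma$ and at most $j$ of its arguments differ from $\zeta$. Moreover, $W_0=Y_1$.*

*Proof.* Write $(1-u)^{-1/3}=\sum_{i\ge0}a_iu^i$. The $a_i$ are rationals in $(0,1]$, with $a_0=1$. Define

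$$\overline W(Y)=Y\sum_{i=0}^ja_i(1-Y^3)^i.$$

This polynomial has degree $3j+1$, and $\|\overline W\|_1<2^{j+1}$. Near $Y=\zeta$, the untruncated series is a continuous function whose cube is 1 and whose value at $\zeta$ is $\zeta$. It is therefore constant there, so $\overline W(\zeta+\delta)=\zeta+O(\delta^{j+1})$.

Obtain $W_j$ by replacing each power $Y^k$ with the average of all products of $k$ distinct variables $Y_i$. This preserves the coefficient norm. The polynomial $W_j(\zeta+\delta_1,\dots,\zeta+\delta_{3j+1})$ is symmetric and multilinear in the $\delta_i$, and it equals $\overline W(\zeta+\delta)$ on the diagonal. Hence it has constant term $\zeta$ and no terms of degrees $1,\dots,j$. All higher terms vanish if at most $j$ of the $\delta_i$ are nonzero. □

To compute a product of $t$ values $\zeta_p$ with error $2^{-t}$, we could correct each factor separately. That would use about $t^2$ lines, which is too many. Instead, the factors share one correction budget $b$.

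**Lemma 2.6.** *Let $t,b\ge0$ be integers, let $p_1,\dots,p_t\in X$ (repetitions allowed), and let $F\subseteq X$ satisfy*

$$|F|+q(t+3b)\le q^{h-1}/2.\tag{2}$$

*There is a rational multilinear polynomial $\Phi$ in the variables outside $F$, of degree at most $q(t+3b)$, such that $\|\Phi\|_1\le2^t12^b$ and*

$$\Big|\Phi(z)-\prod_{i=1}^t\zeta_{p_i}(z)\Big|\le3^t2^{-b}\qquad\text{for every consistent }z.$$

*Proof.* We use induction on $t$, taking $\Phi=1$ when $t=0$. For $t\ge1$, let $p=p_t$. Draw $L_1,\dots,L_{3b+1}$ uniformly without replacement from the lines $L$ through $p$ for which $L\setminus\{p\}$ avoids $F$. Put $Y_i=z^{L_i\setminus\{p\}}$ and

$$\Delta_0=Y_1,\qquad\Delta_j=W_j(Y_1,\dots,Y_{3j+1})-W_{j-1}(Y_1,\dots,Y_{3j-2})\quad(1\le j\le b).$$

Let $\Phi_j$ be the polynomial supplied by induction for the points $p_1,\dots,p_{t-1}$, the budget $b-j$, and the set

$$F_j=F\cup\bigcup_{i\le3j+1}(L_i\setminus\{p\}).$$

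Condition (2) is inherited because $|F_j|\le|F|+q(3j+1)$. Define

$$\Phi=\mathbb E\sum_{j=0}^b\Delta_j\Phi_j,$$

where the expectation is over the lines. The factors $\Delta_j$ and $\Phi_j$ use disjoint sets of variables outside $F$. Thus $\Phi$ is multilinear and obeys the degree bound. Since $\|\Delta_j\|_1\le6^j$,

$$\|\Phi\|_1\le\sum_{j=0}^b6^j\,2^{t-1}12^{b-j}\le2^t12^b.$$

Now fix a consistent $z$, and call $Y_i$ *wrong* if it differs from $\zeta_p$. At least $q^{h-1}$ lines pass through $p$, and at most $|F|+3b\le q^{h-1}/2$ of them are ineligible at any draw. By Lemma 2.4, each $Y_i$ is wrong with probability at most $2^{-8}$, conditionally on the earlier draws.

For $j\ge1$, Lemma 2.5 shows that $\Delta_j(z)=0$ unless at least $j$ of $Y_1,\dots,Y_{3j+1}$ are wrong. Since $\binom{3j+1}{j}\le8^j$,

$$\mathbb E|\Delta_j(z)|\le6^j8^j2^{-8j}\le4^{-j}.$$

This also holds for $j=0$. In the same way,

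$$\mathbb E|W_b(Y_1,\dots,Y_{3b+1})-\zeta_p|\le(2^{b+1}+1)\,8^b\,2^{-8(b+1)}\le2^{-b}.$$

Let $\Pi=\prod_{i<t}\zeta_{p_i}$. The $\Delta_j$ sum to $W_b$, so

$$\Phi(z)-\zeta_p\Pi=\mathbb E\Big[\sum_{j=0}^b\Delta_j(z)\big(\Phi_j(z)-\Pi\big)+(W_b-\zeta_p)\Pi\Big].$$

The inductive error bound holds for every choice of lines. The modulus of this expression is therefore at most $\sum_{j}4^{-j}3^{t-1}2^{j-b}+2^{-b}\le3^t2^{-b}$. □

It remains to suppress the inconsistent vectors. Let $\|G\|_*$ denote the sum of the absolute values of the *nonconstant* coefficients of $G$.

**Theorem 2.7.** *Fix $0<\beta<1$, let $r$ be sufficiently large, and let $1\le t\le r^{1-\beta}$ be an integer. There is a linear map $\Psi$ from complex polynomials of degree at most $t$ in $r$ variables to multilinear polynomials of degree $o(r/\log r)$ in $N_0=r+o(r)$ variables, with the following properties for every $G$.*

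*(a) $\|\Psi G\|_1\le2^{16t}\|G\|_1$.*

*(b) For each $\eta\in\Gamma^r$ there is $z\in\Gamma^{N_0}$ with $\prod_pz_p=1$ and $|\Psi G(z)-G(\eta)|\le4^{-t}\|G\|_*$.*

*(c) For each $z\in\Gamma^{N_0}$, we have $|\Psi G(z)|\le\max_{\Gamma^r}|G|+4^{-t}\|G\|_*$.*

*The matrix of $\Psi$ is rational and can be computed in time $2^{o(r)}$.*

*Proof.* Fix $h$ with $(h+1)\beta>5$, and let $q$ be the largest power of 3 with $q^{h+1}\le r$. Then

$$q^4t=o(q^h).\tag{3}$$

Let $X$ consist of the fewest copies of $\mathbb F_q^h$ for which the codewords have dimension at least $r$. By Lemma 2.3, there are $\Theta(q)$ copies and $N_0=|X|=r+o(r)$. Gaussian elimination yields points $\pi_1,\dots,\pi_r$ at which a codeword can be prescribed arbitrarily.

In each copy, draw $\nu=72t/\tau=O(qt)$ lines in succession, each uniformly among the lines disjoint from those already drawn. A point lies on a fraction $q^{1-h}$ of the lines of its copy. By (3), the fraction that is ineligible at any draw is at most $\nu q^{2-h}\le\tau/2$. Let $F$ be the union of the drawn lines, and set

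$$\Theta(z)=\prod_{L\text{ drawn}}\frac{1+z^L}{2}.$$

This polynomial is multilinear in the variables of $F$, and $\|\Theta\|_1=1$. Also $|F|=O(q^3t)=o(q^{h-1})$, so (2) holds with $b=4t$. For $k\le t$, define

$$\Psi(\eta_{i_1}\cdots\eta_{i_k})=\mathbb E[\Theta\,\Phi],$$

where $\Phi$ comes from Lemma 2.6 for $\pi_{i_1},\dots,\pi_{i_k}$, this set $F$, and $b=4t$. Extend $\Psi$ linearly. Its values are multilinear and have degree $O(q^3t)=o(r/\log r)$. Property (a) follows from $2^t12^{4t}\le2^{16t}$.

At a consistent $z$, each $\Phi$ has error at most $3^t2^{-4t}\le4^{-t}$, and the constant monomial has no error. For (b), choose a codeword with $z_{\pi_i}=\eta_i^{-1}$. Then $\Theta(z)=1$ and $\zeta_{\pi_i}=\eta_i$. Furthermore, $\prod_pz_p=1$ because $X$ is a disjoint union of lines. For consistent $z$, property (c) follows from $|\Theta(z)|\le1$ and $(\zeta_{\pi_1},\dots,\zeta_{\pi_r})\in\Gamma^r$.

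If $z$ is inconsistent, then in some copy every draw is violated with conditional probability at least $\tau/2$. A violated line contributes a factor of modulus $1/2$ to $\Theta$. Hence $\mathbb E|\Theta(z)|\le(1-\tau/4)^\nu\le e^{-18t}$. The constant coefficient of $G$ has modulus at most $\max_{\Gamma^r}|G|+\|G\|_*$, and so

$$|\Psi G(z)|\le e^{-18t}\Big(\max_{\Gamma^r}|G|+(1+2^{16t})\|G\|_*\Big).$$

This implies (c).

Finally, all the expectations can be evaluated by enumeration. In Lemma 2.6, the product $\Delta_j\Phi_j$ depends on only the first $3j+1$ lines drawn at that level. A term of the full expansion is therefore specified by $O(q^2t)$ lines and $O(t)$ further indices, each with polynomially many possible values. There are $2^{O(q^2t\log r)}=2^{o(r)}$ terms, each with an efficiently computable rational coefficient. □

### 2.4 The reduction

We pack Boolean variables into ternary ones by the standard grouping device, used for example in [16].

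**Theorem 2.8.** *Fix $0<\beta<1$. Given a $\beta$-low polynomial $g$ in $n$ variables, one can construct a simple MMA instance with $N=(\log_3 2+o(1))n$ features and an integer $\Lambda>0$ such that*

$$\Big|\,\mathrm{opt}/\Lambda-\max_{x\in\{0,1\}^n}|g(x)|\,\Big|\le\frac14.$$

*The construction is deterministic and takes time $2^{N+o(N)}$.*

*Proof.* We may assume that $n$ is large. Split the variables into groups of $a=\lceil\log_2n\rceil$, padding the last group. Represent each group by $a'=\lceil a\log_32\rceil$ ternary variables through a fixed surjection $\Gamma^{a'}\to\{0,1\}^a$. This uses $r=(\log_32+o(1))n$ ternary variables.

By Fourier expansion on $\Gamma^{a'}$, each Boolean variable becomes a polynomial over $\mathbb Q(\omega)$ of degree at most $2a'$ and coefficient norm at most $3^{a'}$. Substitution gives a polynomial $G$ whose values on $\Gamma^r$ are exactly the values of $g$ on $\{0,1\}^n$. Both its degree and $\log_2\|G\|_1$ are $O(n^{1-\beta}\log n)$. They are thus at most $t=\lfloor r^{1-\beta/2}\rfloor$.

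Apply Theorem 2.7 with parameter $\beta/2$. Put $P=\Psi G$, and let $s$ be the restriction of $\operatorname{Re}\widetilde P$ to $\{0,1\}^{N_0}$. By Lemma 2.1,

$$\mathrm{disc}(s)=\max_{y\in\mathbb F_3^{N_0}}|\operatorname{Re}\widetilde P(y)|.$$

Property (c) bounds this above by $\max|g|+2^{-t}$. At the points supplied by (b), the factor $\omega^{y_1+\dots+y_{N_0}}$ is 1. Since $G$ is real on $\Gamma^r$, we also get $\mathrm{disc}(s)\ge\max|g|-2^{-t}$.

The degree bound shows that $P$ has $2^{o(n)}$ terms. By (a), each coefficient is $c+c'\omega$ with rationals $c,c'$ of magnitude at most $2^{o(n)}$. Identity (1) now expresses $s$ as a combination of $2^{o(n)}$ flat functions, with rational coefficients of magnitude at most $2^{o(n)}$. Lemma 2.2 applies with $R=2^{o(n)}$ and $Z=2^{N_0}$. It adds $o(n)$ features, and the total error is at most $2^{-t}+1/8\le1/4$. □

## 3 Lower bounds on running time

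A *branching program* of length $T$ and width $2^S$ has $T+1$ layers of at most $2^S$ nodes each, with a start node in the first layer. Each node outside the last layer reads one variable and, according to its value, moves to a node in the next layer. The nodes of the last layer accept or reject. The program is *satisfiable* if it accepts some input.

We pass through a common intermediate problem. An *$(m,k)$-system* is a list of $m$ decision trees of depth at most $k$ on $n$ Boolean variables. Let $V(x)$ count the trees that reject $x$, and call the system satisfiable if $V$ vanishes somewhere. Summing over rejecting leaves expresses $V$ as an integer polynomial with

$$\deg V\le k,\qquad\|V\|_1\le m4^k.\tag{4}$$

Both parts of the next lemma are standard; see [19, 7] for the first and [3] for the second.

**Lemma 3.1.** *Let $k\ge1$.*

*(a) From a CNF formula with $m$ clauses one can generate at most $(m+1)^{n/k}$ different $(m,k)$-systems, such that the least value of $V$ over all of them is the least number of clauses falsified by an assignment.*

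*(b) From a branching program of length $T$ and width $2^S$ one can generate at most $2^{S\lceil T/k\rceil}$ different $(\lceil T/k\rceil,k)$-systems, one of which is satisfiable exactly when the program is.*

*The time per system is polynomial in $2^k$ and the input size.*

*Proof.* For (a), we may assume that no clause mentions a variable twice, treating tautologies as constants. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set those literals to false. Neither operation lowers the minimum number of falsified clauses, and every assignment keeps its count in one of the branches. A path contains at most $m$ steps of the first kind and $\lfloor n/k\rfloor$ of the second. There are thus at most $\binom{m+\lfloor n/k\rfloor}{m}\le(m+1)^{n/k}$ leaves.

For (b), enumerate the nodes reached after every $k$ steps, ending with an accepting node. A decision tree of depth $k$ checks that each chosen node leads to the next. □

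All our reductions are deterministic. By repetition, they also apply when both the assumed algorithm and the conclusion allow bounded error.

### 3.1 Exact solution

**Theorem 3.2.** *Suppose that simple MMA instances can be solved in time $O(c^N)$, where $2<c<3$. Then, for every fixed $0<\beta<1$, each of the following $n$-variable problems can be solved in time $2^{(\log_3c+o(1))n}$:*

*(a) maximizing a $\beta$-low polynomial over $\{0,1\}^n$;*

*(b) Max-SAT with at most $2^{n^{1-\beta}}$ clauses of unrestricted width;*

*(c) satisfiability of branching programs of length $T\ge n$ and width $2^S\ge2$, where $TS\le n^{2-\beta}$.*

*Proof.* For (a), apply Theorem 2.8 to $g+\|g\|_1$, which is nonnegative on the cube and is $(\beta/2)$-low for large $n$. Its maximum is the integer nearest to $\mathrm{opt}/\Lambda$. The running time is $2^{N+o(N)}+O(c^N)=2^{(\log_3c+o(1))n}$.

For (b) and (c), use Lemma 3.1 with $k=\lceil n^{1-\beta/2}\rceil$. It produces $2^{o(n)}$ systems. By (4), each polynomial $-V$ is $(\beta/3)$-low for large $n$, so (a) applies. □

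### 3.2 Approximate solution

Theorem 2.8 adds no offset to the objective, so it preserves large multiplicative gaps. We create such a gap with the small-error polynomial for conjunction found in [14, 4]. Gaps of comparable size, relative to the input length, were obtained for quadratic-time problems by a different method in [1].

**Theorem 3.3.** *Let $0<\alpha<1$ and $2<c<3$. Suppose that simple MMA instances can be approximated within $2^{N^{1-\alpha}}$ in time $O(c^N)$. Then satisfiability can be decided in time $2^{(\log_3c+o(1))n}$ for:*

*(a) CNF formulas with at most $n^{1+\gamma}$ clauses of unrestricted width, for every fixed $0<\gamma<\alpha$;*

*(b) branching programs of length $n^{1+\gamma}$ and width $2^{n^\gamma}$, for every fixed $0<\gamma<\alpha/3$.*

*Proof.* Let $d=\lceil n^{1-\alpha}\rceil+2$. Pad the input to the full permitted number of clauses or layers, and apply Lemma 3.1. In case (a), use $k=\lceil\log_2^2n\rceil$. In case (b), use $k=\lceil n^{2\gamma+\delta}\rceil$, where $0<\delta<\alpha-3\gamma$. For large $n$, either choice gives $2^{o(n)}$ different $(m,k)$-systems with

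$$d\le m,\qquad k^2m\le n^{1+\gamma'}$$

for some fixed $\gamma'<\alpha$. It suffices to decide one such system within the stated time.

Let $D=\lceil\sqrt{m/d}\,(d\log_2m+d+1)\rceil$, and let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. Define the integer polynomial

$$\psi(v)=m^D\,\mathrm{Ch}_D\!\Big(\frac{m+d-v}{m}\Big)\prod_{j=1}^d(j-v),$$

and put $\theta=m^{D+d}$. The polynomial $\psi$ vanishes at $1,\dots,d$. For $d<v\le m$, the argument of $\mathrm{Ch}_D$ lies in $[0,1]$, so $|\psi(v)|\le\theta$. On the other hand, for $0\le u\le1$,

$$\mathrm{Ch}_D(1+u)\ge\tfrac12(1+\sqrt u)^D\ge2^{D\sqrt u-1}.$$

Taking $u=d/m$ gives $\psi(0)\ge2^d\theta$.

Let $g$ be the multilinear reduction of $\psi(V)$. Then $\max|g|\ge2^d\theta$ if the system is satisfiable, and $\max|g|\le\theta$ otherwise. By (4) and $\|\mathrm{Ch}_D\|_1\le3^D$, both $\deg g$ and $\log_2\|g\|_1$ are

$$O\big((D+d)(k+\log n)\big)=O\big(k\sqrt{md}\,\log^2n\big)=O\big(n^{1-(\alpha-\gamma')/2}\log^2n\big).$$

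Thus $g$ is $\beta$-low for $\beta=(\alpha-\gamma')/3$, and it can be expanded in time $2^{o(n)}$.

Apply Theorem 2.8 to $g$. Since $N\le n$ for large $n$, the assumed approximation ratio is at most $2^{d-2}$. The algorithm therefore returns at least $3\theta\Lambda$ if the system is satisfiable, and at most $\frac54\theta\Lambda$ otherwise. □

A slightly larger ratio does permit an exponential saving, by a truncated form of Yates' algorithm [22].

**Theorem 3.4.** *For each integer $0\le j\le N$, any MMA instance can be approximated within $2^j$ using $O(MN+2^j3^{N-j})$ arithmetic operations.*

*Proof.* Tabulate the signed weights of the $2^j3^{N-j}$ subcubes that fix the first $j$ coordinates. The entries for single points come from the data, and every other entry is the sum of two entries of smaller dimension. An optimal subcube is a disjoint union of at most $2^j$ tabulated subcubes. One of these has signed weight at least $\mathrm{opt}/2^j$ in absolute value. □

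**Corollary 3.5.** *For every $\delta>0$ there is $c<3$ such that simple MMA instances can be approximated within $2^{\delta N}$ in time $O(c^N)$. If (BP) holds, then there are no $\alpha>0$ and $c<3$ for which they can be approximated within $2^{N^{1-\alpha}}$ in time $O(c^N)$.*

*Proof.* We may assume that $\delta<1$, $\alpha<1$ and $c>2$. For the first claim, take $j=\lfloor\delta N\rfloor$ in Theorem 3.4 and any $c$ strictly between $3(2/3)^\delta$ and 3. The second claim follows from Theorem 3.3(b). □

Under (BP), then, no choice of bounding function, branching rule or preprocessing gives the method of [8] a worst-case running time with base below 3. This remains true if the search stops as soon as its upper bound is within a factor $2^{N^{0.99}}$ of the incumbent. We do not settle intermediate ratios such as $2^{N/\log N}$.

### 3.3 Smaller datasets

The instances above may have close to $2^N$ observations. For exact solution, the construction also works with fewer. Put $\kappa(\mu)=1+\mu\log_2(3/2)$.

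**Theorem 3.6.** *Let $0<\mu\le1$ and $\varepsilon>0$. Suppose that simple MMA instances with $M\le2^{\mu N}$ can be solved in time $O(2^{(\kappa(\mu)-\varepsilon)N})$. Then there is $\varepsilon'>0$, independent of $\beta$, such that the problems in Theorem 3.2 can all be solved in time $O(2^{(1-\varepsilon')n})$.*

*Proof.* As before, it suffices to maximize a $\beta$-low polynomial $g$. Choose $0<\mu'<\mu$ with $\kappa'=\kappa(\mu')>\kappa(\mu)-\varepsilon$. Leave $n_2=\lfloor(1-\mu')n/\kappa'\rfloor$ variables Boolean, and call them $u$. Pack the others into $r=\mu'n/\kappa'+o(n)$ ternary variables, as in Theorem 2.8. With $t=\lfloor r^{1-\beta/2}\rfloor$, this gives

$$G(\eta,u)=\sum_UG_U(\eta)u^U,\qquad\deg G_U\le t,\qquad\sum_U\|G_U\|_1\le2^t,$$

where only $2^{o(n)}$ sets $U$ occur. Add $K=2^{18t}$ to $G_\emptyset$, and put $P_U=\Psi G_U$. Define $s$ on $\{0,1\}^{N_0}\times\{0,1\}^{n_2}$ by

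$$s(x,\mathbf 1_U)=\operatorname{Re}\widetilde{P_U}(x),$$

where $\mathbf 1_U$ is the indicator vector of $U$.

Consider a subcube $Q(y)\times Q'$. Suppose first that $Q'$ fixes no coordinate to 1, and let $u$ indicate its free coordinates. Then $\mathbf 1_U\in Q'$ exactly when $u^U=1$. By linearity and Lemma 2.1, the subcube sum is $\pm\operatorname{Re}\widetilde P(y)$ with $P=\Psi(G(\cdot,u))$. The norm $\|\cdot\|_*$ ignores $K$. Theorem 2.7(b,c) therefore shows that the largest absolute sum of this kind is within $2^{-t}$ of $K+\max g$.

If $Q'$ fixes a coordinate to 1, then $U=\emptyset$ does not contribute. By Theorem 2.7(a), the absolute sum is at most $2^{17t}<K-2^t-1$, so the subcube is not optimal. Thus $\mathrm{disc}(s)$ is within $2^{-t}$ of $K+\max g$.

A flat function of $x$ remains flat when it is placed on one slice and extended by zero. Lemma 2.2 hence applies with $R=2^{o(n)}$ and $Z=2^{N_0}$. It gives a simple instance whose optimum determines $\max g$, with

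$$N=n/\kappa'+o(n),\qquad M\le2^{\mu'N+o(N)}\le2^{\mu N}$$

for large $n$. Constructing and solving it takes time $2^{\mu'N+o(N)}+O(2^{(\kappa(\mu)-\varepsilon)N})$. Both $\mu'$ and $\kappa(\mu)-\varepsilon$ are less than $\kappa'$, which proves the claim. □

Sorting the observations on each subset of the features solves MMA in $M2^NN^{O(1)}$ operations. Suppose that at least one of the problems in Theorem 3.2 admits no exponential saving. Then the best base for simple instances with $M\le2^{\mu N}$ lies between $2(3/2)^\mu$ and $\min\{2^{1+\mu},3\}$. These bounds meet at $\mu=1$ and as $\mu\to0$. We do not determine the base in between.
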